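# Shared Rank-One Components of Two Matrices: A Short Proof of a Sufficient Identifiability Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider two matrices whose factorizations have R vectorized rank-one matrices in common and whose mixing matrices have full column rank. Sørensen and Sidiropoulos showed that the shared factors are unique if a certain space of symmetric matrices, computed from the data, has dimension R. We prove this theorem, under the same hypotheses, by taking one linear dependence among R + 1 matrices and multiplying it by one vector. No auxiliary tensor, eigenvalue argument or tensor uniqueness theorem is needed. Their deterministic compound matrix condition also receives a direct proof. Finally, we establish generic uniqueness in the range of dimensions that they state. We do not prove the assertion, which they quote from earlier work, that the compound matrix condition itself holds generically in that range.**

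***Index Terms*—Coupled factorizations, shared components, identifiability, rank-one matrices in a subspace.**

## I. Introduction

Data sets that describe one phenomenon often have only some of their components in common. Sørensen and Sidiropoulos [1] modeled this by two factorizations with shared rank-one components and arbitrary unshared ones. Their main result [1, Theorem 3] identifies the shared factors from the dimension of a kernel. It can apply even when the shared and unshared components together are linearly dependent. (A later multi-set article [2] was not available to us and is not covered by the comparison below.)

The proof in [1] follows the approach of De Lathauwer [3]; see also [4]. The true components give a basis of the kernel. An arbitrary second basis is stacked into a third-order tensor, and the uniqueness of the Canonical Polyadic Decomposition (CPD) of that tensor is invoked. This last step is Jennrich's theorem [5], which has its own proof by eigenvalues [6] or by rank arguments [7, Appendix B].

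The shortest alternative known to us uses Johnston, Lovitz and Vijayaraghavan [8, Observation 13]. One again establishes that the Kronecker squares of certain independent vectors form a basis of the kernel, and then shows that their span contains no other square, up to scale. We do not claim this fact, or the use of dual vectors, as new. Our contribution is a more direct derivation, in which no basis of the kernel is needed and the independence of the squares is never checked. Relative to [1], this removes the auxiliary tensor and the CPD theorem. Relative to the route through [8] the saving is smaller: two steps are replaced by the single identity (10).

Section II describes the model and the meaning of uniqueness. Section III-A treats the deterministic part of [1, Theorem 2], and Section III-B treats the main theorem. The proof of the main theorem consists of Sections II and III-B alone and relies on no cited result. Section III-C contains two supplements on dimension bounds. We begin with notation.

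### A. Rank-one matrices and their minors

A vector $\mathbf x\in\mathbb C^{IJ}$ is identified with an $I\times J$ matrix $(x_{ij})$, in such a way that the Kronecker product $\mathbf a\otimes\mathbf b$ corresponds to $\mathbf a\mathbf b^T$. For $\mathbf A\in\mathbb C^{I\times R}$ and $\mathbf B\in\mathbb C^{J\times R}$, the Khatri–Rao product $\mathbf A\odot\mathbf B$ has columns $\mathbf a_r\otimes\mathbf b_r$. Thus $(\mathbf A\odot\mathbf B)\mathbf t$ corresponds to $\mathbf A\operatorname{diag}(\mathbf t)\mathbf B^T$. By the Cauchy–Binet formula, the $2\times2$ minors of this matrix are the entries of

$$\big(C_2(\mathbf A)\odot C_2(\mathbf B)\big)\,(t_rt_s)_{r<s},\tag{1}$$

where $C_2(\cdot)$ is the compound matrix of $2\times 2$ minors. We write $\mathbf e_r$ for a unit vector and $S_L$ for the space of vectorized symmetric $L\times L$ matrices. This space is spanned by the vectors $\mathbf z\otimes\mathbf z$ with $\mathbf z\in\mathbb C^L$.

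## II. Joint factorizations and uniqueness of the shared components

The model of [1], with $R\ge1$ shared components (denoted there by $R_1$), is

$$\mathbf X^{(n)}=[\mathbf A\odot\mathbf B,\ \mathbf M^{(2,n)}]\,\mathbf C^{(n)T}\in\mathbb C^{IJ\times K_n},\qquad n=1,2.\tag{2}$$

Here $\mathbf M^{(2,n)}$ has $R_{2,n}$ columns and $\mathbf C^{(n)}\in\mathbb C^{K_n\times(R+R_{2,n})}$ has full column rank. We call $\mathbf A$ and $\mathbf B$ *unique* if every factorization of the form (2) with the same $R,R_{2,1},R_{2,2}$ has the same shared factors, up to column scaling and a common column permutation. No rank assumption is placed on the competing factorization.

As in [1], we take $\mathbf C^{(n)}$ to be square. To achieve this, multiply $\mathbf X^{(n)}$ on the right by any $\mathbf P^{(n)}$ that makes $\mathbf C^{(n)T}\mathbf P^{(n)}$ nonsingular. Every factorization of the original data gives one of the reduced data with the same shared factors, so it suffices to prove uniqueness after this reduction. Put $L=2R+R_{2,1}+R_{2,2}$.

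Call $\mathbf z=\left[\begin{smallmatrix}\mathbf v\\ \mathbf w\end{smallmatrix}\right]\in\mathbb C^L$ a *solution* if

$$\mathbf X^{(1)}\mathbf v=\mathbf X^{(2)}\mathbf w=\mathbf a\otimes\mathbf b\tag{3}$$

for some vectors $\mathbf a,\mathbf b$, possibly zero. The shared component $\mathbf a_r\otimes\mathbf b_r$ comes from the solution

$$\mathbf z_r=\begin{bmatrix}(\mathbf C^{(1)})^{-T}\mathbf e_r\\ (\mathbf C^{(2)})^{-T}\mathbf e_r\end{bmatrix},\qquad 1\le r\le R.\tag{4}$$

Suppose that every solution is a multiple of some $\mathbf z_r$. If $\mathbf X^{(1)}\mathbf v=\mathbf 0$, then $\left[\begin{smallmatrix}\mathbf v\\ \mathbf 0\end{smallmatrix}\right]$ is a solution. The lower block of each $\mathbf z_r$ is nonzero, so $\mathbf v=\mathbf 0$. Hence $\mathbf X^{(1)}$ has full column rank, and likewise $\mathbf X^{(2)}$.

In a competing factorization, the square matrices $\widehat{\mathbf C}^{(n)}$ are therefore nonsingular and the columns of $\widehat{\mathbf A}\odot\widehat{\mathbf B}$ are independent. By (4) applied to $\widehat{\mathbf C}^{(n)}$, each of these $R$ columns comes from a solution, so it is a multiple of some $\mathbf a_r\otimes\mathbf b_r$. By independence, the multiples are nonzero and each $r$ occurs once. Since a nonzero product $\mathbf a\otimes\mathbf b$ determines its factors up to scale, we have proved the following.

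**Lemma 1:** In the model (2) with nonsingular $\mathbf C^{(1)}$ and $\mathbf C^{(2)}$, if every solution of (3) is a multiple of one of $\mathbf z_1,\dots,\mathbf z_R$, then $\mathbf A$ and $\mathbf B$ are unique.

## III. Identifiability conditions for the shared components

### A. Using linear independence of all components

Assume that

$$\begin{cases}[\mathbf A\odot\mathbf B,\ \mathbf M^{(2,1)},\ \mathbf M^{(2,2)}]\text{ has full column rank},\\ \mathbf C^{(1)}\text{ and }\mathbf C^{(2)}\text{ have full column rank},\\ C_2(\mathbf A)\odot C_2(\mathbf B)\text{ has full column rank}.\end{cases}\tag{5}$$

Let $\mathbf z$ be a solution. By the first condition we may compare coefficients in $\mathbf X^{(1)}\mathbf v=\mathbf X^{(2)}\mathbf w$. This gives $\mathbf C^{(1)T}\mathbf v=\left[\begin{smallmatrix}\mathbf t\\ \mathbf 0\end{smallmatrix}\right]$ and $\mathbf C^{(2)T}\mathbf w=\left[\begin{smallmatrix}\mathbf t\\ \mathbf 0\end{smallmatrix}\right]$ for a single $\mathbf t\in\mathbb C^R$. Thus $\mathbf z=\sum_rt_r\mathbf z_r$ and $\mathbf A\operatorname{diag}(\mathbf t)\mathbf B^T=\mathbf a\mathbf b^T$.

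We finish with the argument of Jiang and Sidiropoulos [9]. If (1) vanishes, the third condition forces $t_rt_s=0$ for all $r<s$. That is,

$$\operatorname{rank}\big(\mathbf A\operatorname{diag}(\mathbf t)\mathbf B^T\big)\le1\ \Longrightarrow\ \mathbf t\text{ has at most one nonzero entry}.\tag{6}$$

So $\mathbf z$ is a multiple of some $\mathbf z_r$, and Lemma 1 gives the first result.

**Theorem 1** (deterministic part of [1, Theorem 2])**:** If the factorization (2) satisfies (5), then $\mathbf A$ and $\mathbf B$ are unique.

### B. Using a single linear dependence

Write $\mathbf x=\mathbf X^{(1)}\mathbf v$ and $\mathbf y=\mathbf X^{(2)}\mathbf w$. The matrix $\mathbf G^{(\mathrm{tot})}$ of [1, Eq. (30)] is built so that the entries of $\mathbf G^{(\mathrm{tot})}(\mathbf z\otimes\mathbf z)$ are the entries of

$$(\mathbf x-\mathbf y)\,\mathbf z^T,\tag{7}$$

together with the determinants

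$$p_{i_1j_1}q_{i_2j_2}-p_{i_2j_1}q_{i_1j_2},\qquad \mathbf p,\mathbf q\in\{\mathbf x,\mathbf y\},\quad i_1<i_2,\quad j_1<j_2.\tag{8}$$

This specifies $\mathbf G^{(\mathrm{tot})}$ on $S_L$. The hypothesis of the main theorem is

$$\begin{cases}\mathbf C^{(1)}\text{ and }\mathbf C^{(2)}\text{ have full column rank},\\ \dim\big(\ker(\mathbf G^{(\mathrm{tot})})\cap S_L\big)=R.\end{cases}\tag{9}$$

Assume (9), and let $\mathbf z\neq\mathbf 0$ be a solution. At any solution we have $\mathbf x=\mathbf y=\mathbf a\otimes\mathbf b$, so (7) and (8) vanish. The $R+1$ vectors $\mathbf z\otimes\mathbf z,\ \mathbf z_1\otimes\mathbf z_1,\dots,\mathbf z_R\otimes\mathbf z_R$ therefore lie in a space of dimension $R$, and there is a nontrivial relation

$$\alpha\,\mathbf z\mathbf z^T=\sum_{s=1}^R\lambda_s\,\mathbf z_s\mathbf z_s^T.$$

Because $\mathbf z\ne\mathbf 0$, some $\lambda_r$ is nonzero. Multiply the relation on the right by $\mathbf f=\left[\begin{smallmatrix}\mathbf C^{(1)}\mathbf e_r\\ \mathbf 0\end{smallmatrix}\right]$. By (4), $\mathbf z_s^T\mathbf f=\mathbf e_s^T\mathbf e_r$, so

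$$\alpha\,(\mathbf z^T\mathbf f)\,\mathbf z=\lambda_r\,\mathbf z_r\ne\mathbf 0.\tag{10}$$

Hence $\mathbf z$ is a multiple of $\mathbf z_r$, and Lemma 1 applies. This completes the proof of the main theorem.

**Theorem 2** ([1, Theorem 3])**:** If the factorization (2) satisfies (9), then $\mathbf A$ and $\mathbf B$ are unique.

The proof uses nothing about (7) and (8) except that they are quadratic forms vanishing at every solution. Any other such family may replace them in (9).

### C. Bounds on the number of components

*1) A limit on condition (9):* Let $\boldsymbol\Delta=[\mathbf X^{(1)},-\mathbf X^{(2)}]$, and let the columns of $\mathbf U\in\mathbb C^{L\times d}$ be a basis of its kernel. The rows (7) of $\mathbf G^{(\mathrm{tot})}$ send a symmetric matrix $\mathbf S$ to $\boldsymbol\Delta\mathbf S$. This vanishes exactly when $\mathbf S=\mathbf U\mathbf T\mathbf U^T$ for a unique symmetric $d\times d$ matrix $\mathbf T$.

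On the range of $\mathbf U$ we have $\mathbf x=\mathbf y$, so the four choices of $(\mathbf p,\mathbf q)$ in (8) impose the same equations on $\mathbf T$. The space in (9) is thus isomorphic to the kernel of $\binom I2\binom J2$ linear forms on $S_d$. Counting dimensions and using $d\ge L-IJ$ gives the following.

**Proposition 1:** If (9) holds, then $d=\dim\ker\boldsymbol\Delta$ satisfies

$$\binom{d+1}2\le\binom I2\binom J2+R\qquad\text{and}\qquad R+R_{2,1}+R_{2,2}\le IJ+d-R.$$

Table I evaluates these bounds. Its last row coincides with the values reported in [1, Table I], which therefore cannot be exceeded under (9).

| $I=J$ | 5 | 6 | 7 | 8 |
|---|---|---|---|---|
| bound on $d$ | 14 | 21 | 29 | 39 |
| bound on $R+R_{2,1}+R_{2,2}$ | 29 | 47 | 68 | 93 |

TABLE I. The bounds of Proposition 1 for $R=10$.

*2) Generic uniqueness:* The statement of [1, Theorem 2] adds that (5) holds generically when

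$$R+R_{2,1}+R_{2,2}\le IJ,\qquad R+R_{2,n}\le K_n\ \ (n=1,2),\qquad\binom R2\le\binom I2\binom J2.\tag{11}$$

The first two conditions in (5) do hold generically, since under (11) they can be met by choosing distinct unit vectors as columns. The assertion about the third is quoted in [1] from earlier work. Its derivation in [3] rests on a lemma refuted in [8, Appendix A], and the sharp threshold is posed as a conjecture in [10, Section 6]. We do not prove that assertion.

Section III-A, however, uses the third condition only through (6). We now show that (6) holds generically under (11). This is a parameter count of the kind used in [11], where generic CPD uniqueness is obtained up to rank $(I-1)(J-1)$.

For $R=1$ there is nothing to prove. Otherwise (11) gives $I,J\ge2$, and by symmetry we take $I\le J$. We may assume that every set of at most $I$ columns of $\mathbf A$, and of at most $J$ columns of $\mathbf B$, is independent. Suppose that $\mathbf A\operatorname{diag}(\mathbf t)\mathbf B^T=\mathbf a\mathbf b^T$, where $\mathbf t$ has $\rho\ge2$ nonzero entries. Delete the zero entries of $\mathbf t$ and the corresponding columns of $\mathbf A$ and $\mathbf B$.

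If $\rho\le J$, the left side has rank $\min(I,\rho)\ge2$, which is impossible. So $\rho>J$, and (11) forces $I\ge3$. Put $P=(I-1)(J-1)$. Since $2(P+1)-IJ=(I-2)(J-2)>0$, (11) gives

$$\rho(\rho-1)\le IJP/2<P(P+1),$$

and hence $\rho\le P$.

Rescale so that $t_1=1$ and one entry of $\mathbf a$ equals 1, taking $\mathbf b=\mathbf 0$ if the product is zero. Then $(\mathbf t,\mathbf a,\mathbf b)$ has $(\rho-1)+(I-1)+J\le IJ-1$ free entries. Split $\mathbf A=[\mathbf A_1,\mathbf A_2]$, $\mathbf B=[\mathbf B_1,\mathbf B_2]$ and $\operatorname{diag}(\mathbf t)=\operatorname{diag}(\mathbf D_1,\mathbf D_2)$ after the first $I$ columns. The $IJ$ entries of $\mathbf B_1$ are determined by

$$\mathbf B_1^T=\mathbf D_1^{-1}\mathbf A_1^{-1}\big(\mathbf a\mathbf b^T-\mathbf A_2\mathbf D_2\mathbf B_2^T\big).$$

Thus $(\mathbf A,\mathbf B)$ lies in the image of a rational map with fewer variables than coordinates. Its coordinate functions are algebraically dependent, so a nonzero polynomial vanishes on the image. There are finitely many choices of the support of $\mathbf t$ and of the normalized entry of $\mathbf a$. Hence (6) holds generically, and Section III-A yields the following.

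**Proposition 2:** Under (11), $\mathbf A$ and $\mathbf B$ are unique for all factors in (2) outside a proper algebraic subset.

## IV. Conclusion

The main identifiability theorem of [1] follows, under its original hypotheses, from one linear dependence and one matrix-vector product. The deterministic compound matrix condition follows from a comparison of coefficients and the Cauchy–Binet formula. A separate parameter count gives generic uniqueness throughout the range (11). Whether $C_2(\mathbf A)\odot C_2(\mathbf B)$ generically has full column rank throughout that range is not settled here.
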